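# How far below the detection limit can missing values be recovered? A sharp horizon for left-censored data with known noise

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Imputing label-free proteomics data requires the distribution of the intensities lying below the detection limit. It is usually extrapolated from a log-normal model. We ask how much of it the data themselves determine.

**Results:** We consider $n$ independent peptides with an arbitrary abundance distribution. The noise has a known, infinitely divisible density $f$ with finite moments of all orders. The detection probability vanishes at low intensities and is an unknown constant $\rho$ at high ones. We prove that there is a sharp horizon below the detection limit, at depth
$$L_n=\frac1{2\pi}\int\log\frac{1+n}{1+n|\hat f(u)|^2}\,\frac{du}{u^2}.$$
Smooth features of the abundance distribution above the horizon are estimable up to the factor $\rho$, and those below it can be concealed. For Gaussian noise of variance $\sigma^2$, $L_n=\frac2\pi\sigma\sqrt{\log n}+o(1)$.

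Suppose that the depth of a peptide has $p$-th moment at most $K$ and that $\rho$ is bounded below. If $f$ is smooth and $L_n\to\infty$, the minimax risks for the complete-data distribution function and for $\log\rho$ are both asymptotic to $K/(2L_n^p)$. If $L_n$ is bounded, neither is uniformly consistently estimable.

These results let abundances vary freely between samples. With Gaussian noise, even $n^{o(1)}$ exact technical replicates cannot move the horizon beyond $\sigma\sqrt{(2/\pi)\log n}$, to first order. A design with varying noise levels attains this constant.

## 1 Introduction

Label-free mass spectrometry produces two kinds of missing values (Karpievitch *et al.*, 2009; Lazar *et al.*, 2016). Some are missing completely at random (MCAR). The others are missing not at random (MNAR), because their intensity is too low. Giai Gianetto *et al.* (2020) estimate the share of each kind, reconstruct the distribution of the complete intensities, and impute accordingly. To do so, they discard peptides that are never observed in a condition and assume log-normal abundances. They also warn that the real distribution of MNAR values is hard to know, and may differ greatly from the one they simulate.

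This article determines how much of that distribution can be known without a parametric model for the abundances. Noise occasionally lifts a faint peptide above the detection limit, so the data carry some information about the censored range. When the noise law is known, we show that this information stops at an explicit depth, which we call the horizon.

Several earlier works extrapolate from truncated data. Tai and Aragam (2023) learn finite Gaussian mixtures from censored samples. Daskalakis *et al.* (2021) extend a density with a very smooth logarithm to a fixed bounded domain. Closest to our model, Chen *et al.* (2026) prove identification and build confidence intervals for Gaussian mixtures observed through large z-scores. Batenkov *et al.* (2019) give near-optimal bounds for extrapolating entire functions from noisy windowed samples. To our knowledge, none of these works finds the depth that a sample of size $n$ can reach in our model, its dependence on the noise, or the resulting minimax constants. The phenomenon resembles the prediction horizon for unseen species (Orlitsky *et al.*, 2016).

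Our main tool is the spectral factorization of classical prediction theory, due to Kolmogorov, Krein and Wiener (Wiener, 1949; Dym and McKean, 1976). That a causal filter can advance a smooth pulse at the cost of a large gain is known in optics (Macke *et al.*, 2005). Our lower bounds use Le Cam's two-point method (Tsybakov, 2009), and the pairing of linear estimators with nearly invisible signed measures follows the viewpoint of Polyanskiy and Wu (2019).

Sec. 2 sets up the model. Sec. 3 establishes the horizon and the exact minimax risks. Sec. 4 draws the consequence for imputation, and Sec. 5 treats technical replicates. Proofs are in the Supplementary Materials.

## 2 Notations and assumptions

### 2.1 Notations

The data matrix has $n$ peptides as rows and $J$ samples as columns. Rows without any observed value are counted in $n$. Peptide $i$ has log-abundance $\mu_{ij}$ in sample $j$, and complete intensity
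$$X_{ij}=\mu_{ij}+e_{ij}.$$
This intensity is observed if $R_{ij}=1$. We focus on one sample and drop its index. We write $G$ for the law of its abundances and $F$ for the cumulative distribution function (cdf) of its complete intensities. Estimators may use the whole matrix.

The noise has density $f$, cdf $F_e$ and variance $\sigma^2$. Fourier transforms are $\hat h(u)=\int e^{iux}h(x)dx$, and TV is the total variation distance. A *test function* is a smooth bounded function $b$ whose derivatives are all integrable. We set
$$\|b\|_k=\sup|b|+\sum_{j=1}^k\int|b^{(j)}|.$$

### 2.2 Assumptions

The following assumptions are discussed in the Supplementary Materials. Except in Sec. 5, $J$ is fixed.

**Assumption 1** (Independent peptides)**.** *The rows $(\mu_{i1},\dots,\mu_{iJ})$ are i.i.d., with an unspecified joint law. The errors $e_{ij}$ are i.i.d. and independent of the abundances. Given abundances and errors, the $R_{ij}$ are independent Bernoulli variables with means $s_j(X_{ij})$.*

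**Assumption 2** (Two natures of missing values)**.** *There are known levels $\ell\le M$ such that each detection curve $s_j$ vanishes on $(-\infty,\ell)$ and equals a constant $\rho_j>0$ on $[M,\infty)$. The curves and the constants are otherwise unknown.*

**Assumption 3** (Noise)**.** *The density $f$ is known, centred and infinitely divisible, with finite moments of all orders.*

Here $1-\rho$ is the MCAR rate, that is, $\pi_{na}\pi_{mcar}$ in the notation of Giai Gianetto *et al.* (2020). Our strategy is as follows.

1. We build a filter that only reads intensities above a threshold and has gain at most about $\sqrt n$. This is the largest amplification that sampling error allows.
2. We show that this filter, composed with the noise, shifts any smooth function downwards by $L_n$, up to a distortion that stays local.
3. Applied to functions supported above the threshold, the composition gives estimators that reach depth $L_n$.
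4. Applied to functions supported below the threshold, it gives perturbations of $G$ that the data cannot detect.

## 3 Estimating below the detection limit

### 3.1 The horizon

For $t\ge1$, define
$$L_t=\frac1{2\pi}\int_{\mathbb R}\log\frac{1+t}{1+t|\hat f(u)|^2}\,\frac{du}{u^2}.\tag{1}$$
As $t\to\infty$, $L_t$ increases to Krein's logarithmic integral $L_\infty=\frac1\pi\int-\log|\hat f(u)|\,u^{-2}du$, which may be infinite.

**Theorem 1.** *Suppose that Ass. 1–3 hold.*

*(a) (Above the horizon.) There are statistics $S_n(b)=n^{-1}\sum_iR_i\,g_b(X_i)$, where $g_b$ depends only on $b,n,M,f$ and vanishes below $M$, with the following property. For every $r>0$ there are $k,C,n_0$, depending only on $r$ and $f$, such that for $n\ge n_0$ and $D\ge1$,*
$$\mathbb E\sup_b\Big|S_n(b)-\rho\int b\,dG\Big|\le C\big(D^{-r}+(\log n)^{-r}\big).\tag{2}$$
*The supremum is over test functions with $\|b\|_k\le1$ that vanish below $M-L_n+D$.*

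*(b) (Below the horizon.) Fix a smooth probability density $\kappa$ supported in $[-1,0]$, and let $D_n\to\infty$. Let $P_0,P_1$ be any laws, possibly depending on $n$, that coincide on $(\ell-L_n-D_n,\infty)$. Then there are laws $G_0,G_1$ such that:*

- *$\mathrm{TV}(G_\iota,P_\iota*\kappa)\to0$ for $\iota=0,1$;*
- *if all abundances are drawn independently from $G_0$, or all from $G_1$, the TV distance between the two laws of the data tends to $0$, for any common detection curves.*

*(c) (Gaussian noise.) If $f$ is Gaussian, then $L_n=\frac2\pi\sigma\sqrt{\log n}+o(1)$. For every fixed $D>0$, statement (a) holds with $o(1)$ on the right of Eq. (2), for statistics adapted to $D$, and statement (b) holds with $D_n=D$.*

*Proof.* See Supplementary Sec. 2.3.

Thus the transition has bounded width. For Gaussian noise and a sharp detection limit ($\ell=M$), its width tends to zero. Table 1 gives examples. At a given variance, no noise satisfying Ass. 3 has a deeper horizon than the Gaussian.

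| Noise | Horizon $L_n$ |
|---|---|
| Gaussian, variance $\sigma^2$ | $\frac2\pi\sigma\sqrt{\log n}+o(1)$ |
| Logistic, scale $\beta$ | $(2\beta+o(1))\log\log n$ |
| Gumbel, scale $\beta$ | $(\beta+o(1))\log\log n$ |
| Laplace, scale $\beta$ | $2\beta+o(1)$ |

Table 1: Horizons of common centred noise laws.

The Gaussian leading term is $1.9\sigma$ for $n=10^4$ and $2.4\sigma$ for $n=10^6$. The horizon is much shallower than the depth $\sigma\sqrt{2\log n}$ at which peptides stop being detected. With a sharp limit, $n$ peptides placed at the horizon produce $n^{1-2/\pi^2+o(1)}\approx n^{0.8}$ observed values. Just beyond it, such a signal can be concealed by modifying a vanishing fraction of the peptides.

### 3.2 Estimation of the complete distribution and of the MCAR rate

Fix $p,K>0$ and $\rho_*\in(0,1)$. Let $\mathcal C$ be the class of models satisfying Ass. 1–3, for given $f,\ell,M$, with
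$$\int(\ell-\mu)_+^p\,dG(\mu)\le K,\qquad\rho\ge\rho_*.\tag{3}$$

**Theorem 2.** *(a) If $L_\infty=\infty$ and $f$ is a Schwartz function, then*
$$\inf_{\tilde F}\sup_{\mathcal C}\mathbb E\|\tilde F-F\|_\infty\sim\frac K{2L_n^p},\qquad\inf_{\tilde\rho}\sup_{\mathcal C}\mathbb E|\log\tilde\rho-\log\rho|\sim\frac K{2L_n^p},$$
*where the infima are over all estimators. The first equivalence also holds when the detection curves are known.*

*(b) If $L_\infty<\infty$, both minimax risks stay bounded away from zero.*

*Proof.* See Supplementary Sec. 2.4.

For Gaussian noise and $p=2$, both risks are asymptotic to $\pi^2K/(8\sigma^2\log n)$.

The optimal estimators are explicit. Put $\Lambda_n=L_n-\sqrt{L_n}$ and $\bar m=K/\Lambda_n^p$. Let $b_\infty$ be a smooth nondecreasing step of fixed shape, rising from $0$ to $1$ on $[\ell-\Lambda_n-1,\ell-\Lambda_n]$. Set $b_x(\mu)=b_\infty(\mu)F_e(x-\mu)$ and $\tilde S=\max(S_n(b_\infty),\rho_*/2)$. The estimators are
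$$\tilde F(x)=\frac{S_n(b_x)}{\tilde S}+\frac{\bar m}2,\qquad\log\tilde\rho=\log\tilde S+\frac{\bar m}2.\tag{4}$$
They only use the observed values above $M$ in a single sample.

## 4 Imputation

Let $F^{true}$ be the empirical cdf of the $n$ complete intensities of the sample, and $F^{imp}$ that of the sample after imputation.

**Algorithm 1** Distribution-matching imputation

> **Step 1:** Compute $\tilde F$ by Eq. (4).
>
> **Step 2:** Keep the observed values, and fill the missing cells so as to minimize $\|F^{imp}-\tilde F\|_\infty$, up to $1/n$.

**Corollary 1.** *Under the conditions of Theorem 2(a), every imputation method, randomized or not, satisfies*
$$\sup_{\mathcal C}\mathbb E\|F^{imp}-F^{true}\|_\infty\ge(1-o(1))\frac K{2L_n^p}.$$
*For Algorithm 1, the left-hand side is at most $(1+o(1))K/L_n^p$.*

*Proof.* See Supplementary Sec. 2.4.

## 5 Technical replicates

Ass. 1 allows arbitrary biological variation between samples. We now suppose instead that the replicates are exact: $\mu_{ij}=\mu_i$, with $\mu_i$ i.i.d. of law $G$. Given their standard deviations $\sigma_{ij}\in(0,\sigma]$, the errors are independent centred Gaussians. The $\sigma_{ij}$ are observed and independent of the abundances. Detection is as in Ass. 1–2, and $J$ may grow with $\log J=o(\log n)$. Put
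$$L_n^*=\sigma\sqrt{(2/\pi)\log n}.$$
A sequence of abundance laws is *located at $a$* if $(\ell-\mu)/L_n^*\to a$ in probability.

**Theorem 3.** *(a) If $1<a_0<a_1$, there are sequences of laws located at $a_0$ and at $a_1$ for which the TV distance between the laws of the data tends to $0$. Moreover, under Eq. (3), the sup-norm minimax risk for the cdf of $G*\mathcal N(0,\sigma^2)$ is at least $(1-o(1))K/(2(L_n^*)^p)$.*

*(b) Let $0<a_0<1$ and $a_0<a_1$. Take $J=1$, i.i.d. noise levels uniform on $(0,\sigma)$, and $s=\rho\mathbb 1_{[\ell,\infty)}$. Then for any sequences located at $a_0$ and at $a_1$, this TV distance tends to $1$.*

*Proof.* See Supplementary Sec. 2.5.

So $L_n^*$ is, to first order, the deepest horizon among all these designs. With equal noise levels $\sigma$, one sample already reaches $L_n$. Replication therefore gains at most a factor $\sqrt{\pi/2}\approx1.25$. We do not determine the exact constant for $J\ge2$ exact replicates with equal noise levels.

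## 6 Conclusion

Under Ass. 1–3, the noise determines how far below the detection limit the data reach, through the single integral in Eq. (1). Above that depth, a log-normal model is unnecessary. Below it, the shape of the abundance distribution has to be assumed. The same integral gives the exact minimax risks for the complete distribution and for the MCAR rate, under the conditions of Theorem 2.

The results are asymptotic and worst-case, and we have not assessed the estimators numerically. They also require a known noise law, or a known independent component of it. They apply to other left-censored measurements with the same structure, such as metabolomics data.

# Supplementary Materials

## 1 Justifications of the assumptions

**Ass. 1.** Independence between peptides is also assumed by Giai Gianetto *et al.* (2020). The lower bounds of Theorems 1 and 2 use independent columns. This does not require large biological variation. If $P_\iota$ is a point mass, all but a vanishing fraction of the rows have their $J$ abundances in one translate of the support of $\kappa$, which can be arbitrarily short.

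**Ass. 2.** The plateau says that intense values can only be MCAR. Upper bounds use only $M$, and lower bounds use only $\ell$. Curves with neither a floor nor a plateau, such as the logit-linear curve of Li and Smyth (2023), are not covered.

**Ass. 3.** If only an independent component of the noise is known, the rest can be absorbed into $\mu_{ij}$. For instance, a lower bound on a Gaussian variance suffices. By the Lévy–Khintchine formula, $\hat f$ has no zero and $-(\log\hat f)''$ is the Fourier transform of a positive measure of mass $\sigma^2$. This measure has all its moments (Sato, 1999, Theorem 25.3). Hence all derivatives of $\log\hat f$ of order at least $2$ are bounded, and
$$0\le-2\log|\hat f(u)|\le\sigma^2u^2.\tag{5}$$

## 2 Proofs

Constants $c,C>0$ may change from line to line. We use $\mathrm{TV}^2\le\chi^2$ and the multiplicativity of $1+\chi^2$ over product laws. We also use Le Cam's bound: if two models have parameters $\Delta$ apart, every estimator has expected error at least $\frac\Delta2(1-\mathrm{TV})$ under one of them.

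### 2.1 Properties of $L_t$

Let
$$\Psi_t(y)=\tfrac12\log\frac{1+t}{1+te^{-y}},\qquad w_t=\Psi_t(-2\log|\hat f|),$$
so that $L_t=\frac1\pi\int w_t(u)u^{-2}du$. The function $2\Psi_t'$ is a translate of a decreasing logistic function. Hence $0<\Psi_t'<\frac12$, and all derivatives of $\Psi_t$ are bounded uniformly in $t$. By Eq. (5), the Gaussian maximizes $L_t$ at fixed variance, and
$$0\le w_t(u)\le\tfrac12\min\big(\sigma^2u^2,\log(1+t)\big),\qquad L_t\le\tfrac2\pi\sigma\sqrt{\log(1+t)}.\tag{6}$$

For $y\ge0$, the difference $|2\Psi_t(y)-\min(y,\log t)|$ is at most $\log2$. It is at most $yt^{-1/2}$ when $y\le\frac12\log t$. Integration gives the Gaussian line of Table 1. It also gives $L_n\sim(2c/\pi)\log\log n$ when $-\log|\hat f(u)|\sim c|u|$, which covers the logistic ($c=\pi\beta$) and Gumbel ($c=\pi\beta/2$) laws. The Laplace line follows from $\int\log(1+\beta^2u^2)u^{-2}du=2\pi\beta$.

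Next, put $d_t=(1-|\hat f|^2)/(1+t|\hat f|^2)\in[0,1]$. When $\sigma^2u^2\le\frac12\log t$, Eq. (5) gives $d_t(u)\le t^{-1/2}\min(1,\sigma^2u^2)$. Therefore, for $t\ge2$ and every $r$,
$$d_t(u)\le\frac{C(1+|u|)^{2r}}{(\log t)^r},\qquad0\le\frac{dL_t}{d\log t}\le\frac1{2\pi}\int\frac{d_t(u)}{u^2}du\le\frac C{\sqrt{\log t}}.\tag{7}$$
Set $\tau_n=\exp((\log n)^{1/4})$. By Eq. (7), both $L_{n/\tau_n}$ and $L_{n\tau_n}$ equal $L_n+o(1)$.

### 2.2 The filter

Call a family of smooth functions $A$ *tame* if, for every $k$, there is $c_k$ such that $|A^{(k)}(\xi)|\le c_k(1+|\xi|)^{c_k}$ for all its members. Products and conjugates of tame families are tame. So is the exponential of a tame family whose real part is bounded above.

Given $r\ge4$, for $N$ large, $A(\xi)(1-i\xi)^{-N}$ is the Fourier transform of a kernel $\beta_N$ with $|\beta_N(x)|\le C(1+|x|)^{-r}$, uniformly in the family. For a bounded smooth function $b$ with bounded derivatives, define
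$$A[b]=\beta_N*(1+\partial)^Nb.$$
This is the Fourier multiplier $A$, and it does not depend on $N$. Multipliers compose by multiplication and commute with translations and derivatives. In particular, $\hat f[b]=b*f$, $\overline{\hat f}[b](\mu)=\mathbb E\,b(\mu+e)$ and $e^{ia\xi}[b]=b(\cdot-a)$. All our multipliers satisfy $A(-\xi)=\overline{A(\xi)}$, so they preserve real functions.

Write $|b|_k=\max_{j\le k}\sup|b^{(j)}|$, so that $|b|_k\le\|b\|_{k+1}$. The following properties hold uniformly over a tame family, for any $j,r$ and a suitable $k$.

- **(P1)** $|A[b]^{(j)}(x)|\le C|b|_k(1+\operatorname{dist}(x,\operatorname{supp}b))^{-r}$ and $\|A[b]\|_j\le C\|b\|_k$. Bounded sets of Schwartz functions are mapped to bounded sets. The two inequalities follow from the kernel bound, and the last claim is immediate on the Fourier side.
- **(P2)** If $|A(\xi)|\le\delta(1+|\xi|)^c$, then $|A[b]|_j\le C\sqrt\delta\,|b|_k$. Indeed, $|\beta_N(x)|\le C\min(\delta,(1+|x|)^{-4})$.
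- **(P3)** If $A$ is the boundary value of a bounded analytic function on the upper half-plane, then $\beta_N$ is supported in $[0,\infty)$, by the Paley–Wiener theorem. So $A$ preserves support in $[0,\infty)$, and $\bar A$ preserves support in $(-\infty,0]$.

**Lemma 1.** *For $t\ge2$, there is a function $H_t$ such that $H_t$ and $1/H_t$ are bounded and analytic on the upper half-plane, and*
$$H_t(\xi)=\exp\big(w_t(\xi)-i\vartheta_t(\xi)-iL_t\xi\big)\quad\text{on }\mathbb R,$$
*where the $\vartheta_t$ are real, odd and form a tame family. For Gaussian noise, $\vartheta_t\to0$ pointwise as $t\to\infty$.*

*Proof.* Put $v_t(u)=w_t(u)/u^2=\int_0^1(1-y)w_t''(yu)dy$. By Sec. 2.1, the families $w_t$ and $v_t$ are even and tame, and $0\le v_t\le\sigma^2/2$. For $\operatorname{Im}z>0$, let
$$\log H_t(z)=\frac1{i\pi}\int w_t(u)\Big(\frac1{u-z}-\frac1u\Big)du=-iL_tz+\frac{z^2}{i\pi}\int\frac{v_t(u)}{u-z}du.$$
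The real part is the Poisson integral of $w_t$, so it lies in $[0,\frac12\log(1+t)]$. The Plemelj formula gives the stated boundary values, with
$$\vartheta_t(\xi)=\frac{\xi^2}\pi\,\mathrm{p.v.}\!\int\frac{v_t(u)}{u-\xi}du=\frac{\xi^2}\pi\,\mathrm{p.v.}\!\int\frac{\xi\,v_t(u)}{u^2-\xi^2}du.$$

For $|\xi|\le T$ with $T\ge1$, split $v_t=v^{in}+v^{out}$. Use a smooth even cutoff of fixed shape in $u/T$, equal to $1$ for $|u|\le2T$ and to $0$ for $|u|\ge3T$. The inner principal value is
$$\int_0^{4T}\frac{v^{in}(\xi+y)-v^{in}(\xi-y)}y\,dy.$$
Its $k$-th derivative is at most $8T\sup|(v^{in})^{(k+1)}|$, which is polynomially bounded in $T$. The outer integral, written with the kernel $\xi/(u^2-\xi^2)$, has all its derivatives bounded by constants, because $v_t\le\sigma^2/2$. This proves tameness.

For Gaussian noise, $v_t\to\sigma^2/2$ pointwise, and hence locally in $C^1$ by tameness. Since $\mathrm{p.v.}\int\xi(u^2-\xi^2)^{-1}du=0$, dominated convergence gives $\vartheta_t\to0$. □

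Define
$$U_t=\overline{\hat f}H_t,\qquad B_t=e^{iL_t\xi}U_t.$$
Since $|H_t|^2=(1+t)/(1+t|\hat f|^2)$, we have
$$|B_t|^2=1-d_t,\qquad\hat fU_t=\frac{1+t}t\,\frac1{\overline{H_t}}-\frac{H_t}t.\tag{8}$$
The families $B_t$ and $e^{iL_t\xi}H_t/\sqrt{1+t}$ are tame, being exponentials of tame families with nonpositive real part. For Gaussian noise, $B_t\to1$ locally uniformly.

**Lemma 2.** *Fix $D_0>0$ and a smooth function $\zeta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[D_0/2,\infty)$. Let $D\ge D_0$.*

- *If $b$ vanishes below $-L_t+D$, put $h=\zeta\cdot\overline{U_t}[b]$.*
- *If $b$ vanishes above $-L_t-D$, put $h=\zeta(-\cdot)\cdot\overline{U_t}[b]$.*

*In both cases, for every $r$ there is $k$ such that*
$$\sup|U_t[h]-b|\le C\big(D^{-r}+(\log t)^{-r}\big)|b|_k.$$
*For Gaussian noise, the bracket can be replaced by $o(1)$ as $t\to\infty$, uniformly in $D\ge D_0$.*

*Proof.* Let $h^\circ=\overline{U_t}[b]-h$. By Eq. (8),
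$$U_t[h]-b=-d_t[b]-U_t[h^\circ].$$
The first term is bounded by Eq. (7) and (P2).

For the second, note that $\overline{U_t}[b]=\overline{B_t}[b(\cdot-L_t)]$. The support of $b(\cdot-L_t)$ is at distance at least $D/2$ from the closure of the set where the cutoff differs from $1$. So (P1) gives $|h^\circ|_j\le CD^{-r}|b|_k$. As $U_t$ is $B_t$ composed with a translation, (P1) then bounds $U_t[h^\circ]$.

Because these two sets are disjoint, $\overline{B_t}$ may be replaced by $\overline{B_t}-1$ in the expression of $h^\circ$. For Gaussian noise, (P2) therefore gives $|h^\circ|_j=o(1)|b|_k$. □

### 2.3 Proof of Theorem 1

We take $D_0=1/2$ in Lemma 2, or $D_0=D/2$ for the fixed $D$ of part (c). The formula for $L_n$ in part (c) was proved in Sec. 2.1. The rest of part (c) is proved together with (a) and (b).

**Above the horizon.** Translate so that $M=0$, and take $t=n/\tau_n$. For large $n$, the function $b$ vanishes below $-L_t+D/2$. Take $h$ from Lemma 2 and set
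$$g_b=H_t[h].$$
By (P3), $g_b$ vanishes on $(-\infty,0]$. Ass. 2 then gives
$$\mathbb E\,S_n(b)=\rho\int\overline{\hat f}[g_b]\,dG=\rho\int U_t[h]\,dG,$$
and Lemma 2 bounds the bias as required.

Let $Q_n(y)=n^{-1}\sum_iR_i\mathbb 1\{X_i>y\}$, so that $S_n(b)=\int_0^\infty g_b'(y)Q_n(y)dy$. The inequality of Dvoretzky *et al.* (1956) gives $\mathbb E\sup_{y\ge0}|Q_n-\mathbb EQ_n|\le Cn^{-1/2}$. By (P1), $\int|g_b'|\le C\sqrt t\,\|b\|_k$. The expected supremum of the stochastic error is thus at most $C\tau_n^{-1/2}$, which is $O((\log n)^{-r})$ for every $r$.

**Below the horizon.** From now on, translate so that $\ell=0$. Put $\kappa_x=\kappa(\cdot+x)$.

**Lemma 3.** *For large $n$ and $D$, and all $x\ge L_n+D$, there are functions $\nu_x$ of integral $1$, depending continuously on $x$, such that:*

*(i) for every $r$, $\sup_x\int(1+|y+x|)^r|\nu_x(y)-\kappa_x(y)|dy\to0$ as $\min(n,D)\to\infty$;*

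*(ii) $|\nu_x*f(y)|\le C(n\tau_n)^{-1/2}(1+y)^{-2}$ for $y>0$.*

*For Gaussian noise, the same holds as $n\to\infty$ for any fixed $D>0$.*

*Proof.* Take $t=n\tau_n$. Apply the second case of Lemma 2 to $b=\kappa_x$, with $D/2$ in place of $D$, and let $\nu=U_t[h]$. Then $\nu(\cdot-x)\to\kappa$ uniformly. Moreover,
$$\nu(\cdot-x)=B_t\big[\zeta(x-L_t-\cdot)\,\overline{B_t}[\kappa]\big]$$
stays in a bounded set of Schwartz functions. Together these facts give (i) for $\nu$, and in particular $\int\nu\to1$.

Since $h$ is supported in $(-\infty,0]$, so is $(1/\overline{H_t})[h]$, by (P3). Hence Eq. (8) gives
$$\nu*f=-H_t[h]/t\quad\text{on }(0,\infty).$$
By (P1), $|H_t[h](y)|\le C\sqrt t\,(1+y+L_t)^{-2}$ there, which is (ii). Finally, set $\nu_x=\nu/\int\nu$. □

Let $\eta=\tau_n^{-1/2}$, and let $q$ be the probability density $(2+y)^{-2}\mathbb 1\{y\ge-1\}$.

**Lemma 4.** *Consider two models with independent cells, abundance laws $G_\iota$ and detection curves $\rho_\iota\mathbb 1_{[0,\infty)}$, for $\iota=0,1$. Suppose that $\rho_0G_0\ge c\eta q$, and that $\rho_1G_1-\rho_0G_0$ is an integral of the $\nu_x$ against a signed measure of total variation norm at most $2$. Then the TV distance between the two laws of the data tends to $0$.*

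*Proof.* We have $\mathbb P(-C\le e\le0)>0$ for some $C$. So in model $0$, the density of an observed value is at least $c\eta(1+y)^{-2}$, and a cell is missing with probability at least $c\eta$.

By Lemma 3(ii), the two densities differ by at most $C(n\tau_n)^{-1/2}(1+y)^{-2}$. The two probabilities of being missing differ by at most $C(n\tau_n)^{-1/2}$. For one cell, therefore, $\chi^2\le C/(n\tau_n\eta)=C\eta/n$. There are $nJ$ cells and $\eta\to0$. □

Now let $P_\iota^\circ$ be the law of $-\mu$ under $P_\iota$, restricted to $[L_n+D_n,\infty)$. Put $\epsilon_\iota=\int(\nu_x-\kappa_x)\,dP_\iota^\circ(x)$, and
$$G_\iota=Z^{-1}\big(P_\iota*\kappa+\epsilon_\iota+|\epsilon_0|+|\epsilon_1|+\eta q\big).\tag{9}$$
These measures are nonnegative. Since $\int\epsilon_\iota=0$, the same constant $Z$ normalizes both. By Lemma 3(i), $Z\to1$ and $\mathrm{TV}(G_\iota,P_\iota*\kappa)\to0$. Furthermore,
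$$G_1-G_0=Z^{-1}\int\nu_x\,d(P_1^\circ-P_0^\circ)(x),$$
so Lemma 4 applies with $\rho_0=\rho_1=1$. Data with any other detection curves are obtained by deleting each observed value with probability $1-s_j(X_{ij})$. This cannot increase the TV distance. □

### 2.4 Proofs of Theorem 2 and Corollary 1

**Upper bounds.** The norms $\|b_x\|_k$, for $x\le\infty$, are bounded uniformly in $x$ and $n$. Apply Theorem 1(a) with $D=\sqrt{L_n}-M-1$. By Eq. (6), $\log n\ge cL_n^2$. Taking $r$ large, we get, uniformly over $\mathcal C$,
$$\mathbb E\sup_{x\le\infty}\Big|S_n(b_x)-\rho\int b_x\,dG\Big|=o(L_n^{-p}).$$

Put $m_G=\int(1-b_\infty)dG$, which is at most $\bar m$ by Markov's inequality, and $F^+(x)=\int b_x\,dG/(1-m_G)$. For large $n$, $\rho(1-m_G)\ge\rho_*/2$. Hence $S_n(b_x)/\tilde S$ estimates $F^+(x)$ uniformly in $x$, and $\log\tilde S$ estimates $\log\rho+\log(1-m_G)$, both with expected error $o(L_n^{-p})$.

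The function $b_\infty$ is nondecreasing and $F_e(x-\cdot)$ is nonincreasing, so Chebyshev's association inequality gives $F^+\le F$. Also $F\le\int b_x\,dG+m_G\le F^++\bar m$. Finally, $0\le-\log(1-m_G)\le\bar m(1+o(1))$. The corrections $\bar m/2$ in Eq. (4) thus leave errors of at most $\bar m/2+o(L_n^{-p})$, and $\bar m\sim K/L_n^p$.

**Lower bound for $F$.** Fix $\delta\in(0,1)$ and set
$$m=(1-\delta)K/L_n^p,\qquad x_0=L_n+\sqrt{L_n},\qquad x_1=L_n+3\sqrt{L_n}.$$
Use Eq. (9), where $P_\iota$ puts mass $1-m$ at $1$ and mass $m$ at $-x_\iota$. By Lemma 3(i), $\int|y|^p|\epsilon_\iota|=o(mL_n^p)=o(1)$. The moment in Eq. (3) is therefore $(1-\delta)K+o(1)$, and both laws are admissible.

We have $G_1-G_0=m(\nu_{x_1}-\nu_{x_0})/Z$. So the two complete-data cdfs differ by $m(1+o(1))$ at $-L_n-2\sqrt{L_n}$. The two laws of the data merge for any given detection curves. Apply Le Cam's bound and let $\delta\to0$.

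**Lower bound for $\rho$.** With the same $m$ and $x=x_0$, take
$$G_0=Z^{-1}\big(\delta_0+2m|\nu_x-\kappa_x|+\eta q\big),\qquad G_1=(1-m)G_0+m\nu_x,\tag{10}$$
with $\rho_0=1-m$ and $\rho_1=1$. Here $\delta_0$ is the point mass at $0$, and $Z$ normalizes $G_0$. The measure $G_1$ is nonnegative as soon as $2(1-m)\ge Z$, and Eq. (3) holds as before. Since $\rho_1G_1-\rho_0G_0=m\nu_x$, Lemma 4 applies. As $\log\rho_1-\log\rho_0\ge m$, Le Cam's bound completes the proof of part (a).

**Bounded horizon.** Use Eq. (10) with a fixed $x=L_\infty+D$. Choose $D$ so large that $\mathbb P(|e|\ge x/2)\le1/10$ and, for large $n$, $\int|\nu_x-\kappa_x|\le1/10$. Then fix $m>0$ so small that, for large $n$, $G_1\ge0$ and Eq. (3) holds in both models.

Lemma 4 still applies. The values of $\log\rho$ differ by at least $m$. At $-x/2$, the cumulative integral of $\nu_x*f$ is at least $0.8$, while the cdf of $G_0*f$ is at most $0.3+\eta$. The two complete-data cdfs thus differ by at least $m/3$ for large $n$. This proves part (b). □

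**Corollary 1.** We have $\mathbb E\|F^{true}-F\|_\infty=O(n^{-1/2})=o(L_n^{-p})$. The lower bound follows because $F^{imp}$ is an estimator of $F$. In Step 2 of Algorithm 1, the true missing values are one possible choice. Hence $\|F^{imp}-F^{true}\|_\infty\le2\|\tilde F-F^{true}\|_\infty+1/n$, which gives the upper bound. □

### 2.5 Proof of Theorem 3

Take $\sigma=1$ and $\ell=0$. Write $\varphi_v$ for the $\mathcal N(0,v)$ density and $\Phi$ for the standard normal cdf. For $\lambda\ge1$ and $W=\lambda^{2/5}$, define the real function
$$N_\lambda(z)=\frac1{2\pi}\int_{\mathbb R}\exp\big(-iz\sinh u+i\lambda u-W^2u^2/2\big)\cosh u\,du.\tag{11}$$
This construction is suggested by the Kontorovich–Lebedev transform (Lebedev, 1965).

**Lemma 5.** *(i) $WN_\lambda(\lambda+W\,\cdot)\to\varphi_1$ in the Schwartz space as $\lambda\to\infty$.*

*(ii) For $0<\alpha<\pi/2$ and $\omega\ge1$,*
$$\Big|\int_0^\infty e^{-\omega z}N_\lambda(z)dz\Big|\le C_\alpha\,\omega^{-1}e^{-\alpha\lambda+2W^2}.$$

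*(iii) For $z\ge0$, $N_\lambda(z)=\int_0^\infty e^{-z\cosh v}c_\lambda(v)dv$, where $c_\lambda$ is real and*
$$|c_\lambda(v)|\le e^{\pi\lambda/2+2W^2}e^{-W^2v^2/2}\sinh v.$$

*Proof.* (i) The substitution $\xi=\sinh u$ shows that the rescaled function has Fourier transform
$$\exp\Big(i\lambda\big(\operatorname{arsinh}(\xi/W)-\xi/W\big)-\tfrac12W^2\operatorname{arsinh}^2(\xi/W)\Big).$$
The phase and each of its derivatives are $O(\lambda W^{-3}(1+|\xi|)^3)$, and $\lambda W^{-3}\to0$. The function $W\operatorname{arsinh}(\xi/W)$ tends to $\xi$, has uniformly bounded derivatives, and is at least $|\operatorname{arsinh}\xi|$ in modulus. So the transforms are bounded in the Schwartz space and converge pointwise to $e^{-\xi^2/2}$. Hence they converge in that space.

(ii) By Fubini's theorem, the integral equals
$$\frac1{2\pi}\int e^{i\lambda u-W^2u^2/2}\,\frac{\cosh u}{\omega+i\sinh u}\,du.$$
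For $u=v+i\alpha'$ with $0\le\alpha'\le\alpha$,
$$|\omega+i\sinh u|^2=(\cosh v-\omega\sin\alpha')^2+(\omega^2-1)\cos^2\alpha'\ge\omega^2(1-\sin\alpha')^2.$$
Indeed, if $\omega\sin\alpha'\le1$, the minimum over $v$ is $(\omega-\sin\alpha')^2$. Otherwise the second term is at least $\omega^2\cos^4\alpha'$. We may therefore move the contour to $\operatorname{Im}u=\alpha$, which gives the bound.

(iii) For $z\ge0$, we have $|e^{-iz\sinh u}|\le1$ in the strip $-\pi/2\le\operatorname{Im}u\le0$. Move the contour in Eq. (11) to $u=v-i\pi/2$, where $\sinh u=-i\cosh v$ and $\cosh u=-i\sinh v$. Then group $v$ with $-v$ and take real parts. □

**Part (a).** Put $z_0=2\log(2J)=o(\log n)$ and $\lambda_\iota=a_\iota^2(\log n)/\pi$. Let $\nu_\iota$ be the image of $N_{\lambda_\iota}(z)\mathbb 1\{z>0\}dz$ under $z\mapsto-\sqrt{2(z+z_0)}$, normalized to have mass $1$.

By Lemma 5(i), the normalizing constant tends to $1$, and the positive part of $\nu_\iota$ concentrates at $-a_\iota L_n^*(1+o(1))$. Its $p$-th absolute moment is $(a_\iota L_n^*)^p(1+o(1))$. The negative part $\nu_\iota^-$ has mass $o(1)$ and $p$-th absolute moment $o((L_n^*)^p)$.

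Choose $\alpha<\pi/2$ with $a_0^2\alpha/\pi>1/2$. By Lemma 5(ii), there is $\gamma>0$ such that, with $\varepsilon=n^{-1/2-\gamma}$ and $n$ large,
$$\Big|\int\varphi_v(\mu)\,d\nu_\iota(\mu)\Big|\le\varepsilon e^{-z_0/v}\qquad(0<v\le1).$$

Let $T_y$ be the time at which a Brownian motion started at $y>0$ hits $0$. For $\mu<0$, the strong Markov property gives $\varphi_v(y-\mu)=\mathbb E[\varphi_{v-T_y}(\mu);\,T_y<v]$. Since $\mathbb P(T_y<v)\le e^{-y^2/(2v)}$, we obtain
$$\Big|\int\varphi_v(y-\mu)\,d\nu_\iota(\mu)\Big|\le\sqrt{2\pi}\,\varepsilon e^{-z_0/v}\varphi_v(y)\qquad(y>0,\ 0<v\le1).\tag{12}$$

Condition on the noise levels, and consider one row with levels $\sigma_j$. Let $S$ be a nonempty set of samples, and let $y_j>0$ for $j\in S$. As a function of $\mu$, the product $\prod_{j\in S}\varphi_{\sigma_j^2}(y_j-\mu)$ is proportional to $\varphi_v(\bar y-\mu)$. Here $1/v=\sum_{j\in S}\sigma_j^{-2}\ge1$, and $\bar y>0$ is the precision-weighted mean. With $\theta_j=e^{-z_0/\sigma_j^2}$, Eq. (12) gives
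$$\Big|\int\prod_{j\in S}\varphi_{\sigma_j^2}(y_j-\mu)\,d\nu_\iota(\mu)\Big|\le\sqrt{2\pi}\,\varepsilon\prod_{j\in S}\theta_j\varphi_{\sigma_j^2}(y_j).\tag{13}$$

For $0<m\le1$ and $\eta'=n^{-\gamma}$, define probability laws with a common normalizing constant $Z\to1$:
$$G_\iota=Z^{-1}\big((1-m)\delta_0+m(\nu_\iota+\nu_0^-+\nu_1^-)+\eta'\delta_{-\sqrt{z_0}}\big).$$
As in Sec. 2.3, it suffices to treat $s_j=\mathbb 1_{[0,\infty)}$. Let $\delta_*$ be the point mass at "missing". Let $Q_\mu^j$ be the restriction of $\mathcal N(\mu,\sigma_j^2)$ to $(0,\infty)$, with mass $|Q_\mu^j|$. Given $\mu$, the row has law
$$\bigotimes_j\Big(\delta_*+\big(Q_\mu^j-|Q_\mu^j|\delta_*\big)\Big).$$
Expand this product over the set $S$ of factors in which the second summand is chosen, and integrate against $G_1-G_0=m(\nu_1-\nu_0)/Z$. The term $S=\emptyset$ vanishes. Apply Eq. (13) to each other term and sum. The difference $\Delta$ of the two row laws then satisfies, as a measure,
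$$|\Delta|\le C\varepsilon\bigotimes_j\big((1+\theta_j/2)\delta_*+\theta_jQ_0^j\big).$$

The row law under $G_0$ dominates $\eta'/Z$ times the row law at $\mu=-\sqrt{z_0}$. Under the latter, each cell is missing with probability at least $1-1/(2J)$. Also
$$\int\frac{\varphi_{\sigma_j^2}(y)^2}{\varphi_{\sigma_j^2}(y+\sqrt{z_0})}dy=\frac1{\theta_j},\qquad\theta_j\le\frac1{4J}.$$
So, for one row,
$$\chi^2\le\frac{C\varepsilon^2}{\eta'}\prod_{j=1}^J\Big(\frac{(1+\theta_j/2)^2}{1-1/(2J)}+\theta_j\Big)\le Cn^{-1-\gamma}.$$
This bound is uniform in the noise levels, so the two laws of the data merge.

Taking $m=1$ proves the first claim. For the second, take $m=(1-\delta)K/(a_1L_n^*)^p$. Then Eq. (3) holds for large $n$, and the two cdfs differ by $m(1+o(1))$ at $-(a_0+a_1)L_n^*/2$. Apply Le Cam's bound, and let $\delta\to0$ and $a_0,a_1\downarrow1$.

**Part (b).** Choose $a$ with $a_0<a<\min(a_1,1)$. Put $\lambda=a^2(\log n)/\pi$ and
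$$\psi(\mu)=\sqrt{2\lambda}\int_{-\infty}^\mu N_\lambda(y^2/2)\,dy.$$
Substitute $z=y^2/2$ on each half-line and use Lemma 5(i). This shows that $\psi$ is bounded uniformly in $n$. It also shows that, for small fixed $\delta>0$, $\psi$ tends uniformly to $0$ below $-(a+\delta)L_n^*$ and to $1$ on $[-(a-\delta)L_n^*,0]$.

Now insert Lemma 5(iii), integrate in $y$, and substitute $\varsigma=(\cosh v)^{-1/2}$. We get
$$\psi(\mu)=\int_0^1\Phi(\mu/\varsigma)\,\Gamma(\varsigma)\,d\varsigma,\qquad\Gamma(\varsigma)=4\sqrt{\pi\lambda}\;c_\lambda(v)\coth v.$$
Since $\cosh v\le e^{W^2v^2/2}$, we have $\sup|\Gamma|\le n^{a^2/2+o(1)}$.

The statistic $n^{-1}\sum_iR_i\Gamma(\sigma_{i1})$ thus has mean $\rho\int\psi\,dG$ and variance at most $n^{a^2-1+o(1)}\to0$. It converges in probability to $\rho$ for laws located at $a_0$, and to $0$ for laws located at $a_1$. The TV distance therefore tends to $1$. □
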